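# One Bit per Observation: The Optimal Rate of Online Matrix Completion with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) completes a low rank matrix online by adjusting one row of each factor after every observed entry. Jin, Kakade and Netrapalli proved that it converges geometrically from a warm start. We ask how fast *any* algorithm with such local updates can converge, if each row may store and compute whatever it likes.

Consider a large square matrix of rank $k$, with $d$ rows and columns in total and factors in general position. We give a local algorithm that refines a warm start to accuracy $\epsilon$ with essentially $dk\log_2(1/\epsilon)$ observations. The factors have $dk$ entries, so it gains one bit of precision per observation, whatever the coherence and condition number. Conversely, as $d\to\infty$, no local algorithm can guarantee more than $\log_2e$ bits at any rank, or more than $1+o(1)$ bits as the rank grows. We also find the corresponding sharp constant for every aspect ratio.

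## 1 Introduction

In online matrix completion, a rank $k$ matrix $M=UV^\top\in\mathbb R^{d_1\times d_2}$ is revealed one random entry at a time, and an estimate must be kept up to date. The standard method is SGD. On seeing $M_{ij}$, it performs

$$\hat u_i\leftarrow \hat u_i+\eta\,(M_{ij}-\hat u_i^\top\hat v_j)\,\hat v_j,\qquad \hat v_j\leftarrow \hat v_j+\eta\,(M_{ij}-\hat u_i^\top\hat v_j)\,\hat u_i. \tag{1}$$

This update is *local*: when a user rates an item, only the records of that user and that item are read or changed. Jin, Kakade and Netrapalli [1] showed that, from a warm start, SGD reaches accuracy $\epsilon$ after a number of observations proportional to $\log(1/\epsilon)$.

The data permit much more. Put $d=d_1+d_2$. By counting sign patterns, as in [7], any rank $k$ matrix that fits $O(dk)$ random observations gets 99% of the entries exactly right with high probability. So the factor $\log(1/\epsilon)$ could be a weakness of gradient steps, or it could be the price of locality. We show that it is the price of locality, and we compute that price.

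Let $\alpha_a=d_a/d$ for $a=1,2$, and let $\lambda>0$ solve

$$e^{-\lambda\alpha_1}+e^{-\lambda\alpha_2}=1. \tag{2}$$

This is Shannon's equation for the capacity of a noiseless channel with symbols of durations $\alpha_1$ and $\alpha_2$ [16]. For square matrices $\lambda=2\ln2$. For tall matrices $\lambda\sim\ln(d_1/d_2)$.

### 1.1 Our Contributions

- We give a local algorithm with $O(k^3)$ update time whose mean squared error after $\tau d$ observations decays essentially as $e^{-\lambda\tau/k}$, unless unobserved rows force a slower rate. The exponent is the same for all factors in general position.
- We prove that no local algorithm has an exponent above $\lambda_k/k$, where $\lambda_k\le(\alpha_1\alpha_2)^{-1/2}$ and $\lambda_k\to\lambda$ as $k\to\infty$. The bound allows unlimited memory and computation. It holds for up to order $d\log d$ observations, which is the longest range possible with unlimited memory.
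- The lower bound persists when $o(d)$ bits of arbitrary global information are broadcast to all rows and columns.

Our results concern large $d$ at fixed rank and aspect ratio. They identify the exponent, and the other constants in our proofs are far from practical.

### 1.2 Related Work

**Online matrix completion.** The closest works are [1] and the preconditioned SGD of Zhang, Chiu and Zhang [2], which removes the condition number $\kappa$ from the rate. Gamarnik, Li and Zhang [3] use fresh batches on random regular graphs and need only $O(d)$ samples at fixed accuracy. These papers assume $\mu$-incoherence, which is weaker than our general position assumption. We know of no earlier sharp constant for this problem, and no earlier lower bound that isolates the cost of local updates.

| Result | Observations for accuracy $\epsilon$, square matrices |
|---|---|
| SGD [1] | $O(\mu dk\kappa^4\log d\,\log\frac1\epsilon)$ |
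| Preconditioned SGD, PSD case [2] | $O(\mu dk\log d\,\log\frac1\epsilon)$ |
| Alternating minimization [3] | $O\big(d(\kappa^2\mu^2k^4+\mu k\log\frac1\epsilon)\log\frac1\epsilon\big)$ |
| **Theorem 3.1** | $(1+\zeta)\,dk\log_2\frac1\epsilon+O(d)$ suffice |
| **Theorem 3.2**, large $k$ | $(1-\zeta)\,dk\log_2\frac1\epsilon-O(d)$ are necessary |

*Table 1: Cost of refining a warm start. Here $\zeta>0$ is arbitrary, and the $O(d)$ terms hide constants independent of $d$ and $\epsilon$.*

**Offline matrix completion.** Recent work obtains optimal or nearly optimal sample complexity for convex [5, 6] and non-convex [4] methods. These methods process the sample globally, so our lower bound does not apply to them.

**Filtering and message passing.** The main step of our algorithm is the decoupled extended Kalman filter [9], which Gómez-Uribe and Karrer [10] applied to matrix factorization and evaluated experimentally. We add a decorrelating phase and the rate analysis. Manoel et al. [11] study the limits of streaming inference in dense, noisy models. Reductions to trees appear in lower bounds for first-order methods [12] and in models of random pairwise meetings [13]. Our lower bound uses the integration by parts behind the van Trees inequality [14], and a resolvent calculation of Marchenko–Pastur type [15].

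### 1.3 Outline

Section 2 defines the model and Section 3 states the results. Section 4 explains the ideas, and Section 5 lists open questions. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notation

We call rows and columns *vertices*, of types 1 and 2 respectively. The rows of $U$ and $V$ are $u_i,v_j\in\mathbb R^k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the semidefinite order, and $\mathrm{Poi}(t)$ for a Poisson variable of mean $t$. We fix $\alpha=(\alpha_1,\alpha_2)$ and put

$$\alpha_*=\min\{\alpha_1,\alpha_2\},\qquad \rho=\min\{\lambda/k,\ 1/\alpha_1,\ 1/\alpha_2\}.$$

Thus $\rho=\lambda/k$ for square matrices, and for any shape once $k\ge\lambda$. The constant $C$ may change from line to line. It never depends on $d$ or on time.

### 2.2 Problem statement and assumptions

Positions $(i,j)$ are independent and uniform, and $M_{ij}$ is observed exactly. Observations arrive at the times of a Poisson process of rate $d$. An algorithm can generate these times itself, so this is only a choice of clock. By time $\tau$ there are about $\tau d$ observations, and a vertex of type $a$ is observed at rate $1/\alpha_a$. The error is

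$$\mathrm{MSE}(\tau)=\|\hat M(\tau)-M\|_F^2/(d_1d_2).$$

The algorithm receives a warm start $(\hat U,\hat V)$.

**Definition 2.1 (local algorithm).** Each vertex holds an arbitrary state. When $(i,j)$ is observed, the states of $i$ and $j$ are replaced by functions of these two states and $M_{ij}$. The prediction $\hat M_{ij}$ is a function of the states of $i$ and $j$. These measurable functions and the initial states may also depend on the entire warm start, on the times and positions of all observations, and on shared randomness.

**Definition 2.2 (general position).** A family of vectors is *$(\sigma,\gamma)$-spread* if, for every unit vector $y$, at most a $\sigma$ fraction of its members $f$ satisfy $|y^\top f|<\gamma$. A factorization is spread if both $(u_i)$ and $(v_j)$ are.

Suppose the rows of each factor are sampled independently from a distribution that gives no mass to any hyperplane. Then for every $\sigma$ there is a $\gamma$ for which they are spread with probability tending to one. This follows from compactness of the sphere and the uniform law of large numbers for slabs.

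Some assumption of this kind is needed. If nearly all $v_j$ lie in a hyperplane, each row must wait for one of the rare columns outside it.

## 3 Main Results

### 3.1 Upper Bound

Each vertex $w$ stores an estimate $f_w\in\mathbb R^k$, and the prediction is $\hat M_{ij}=f_i^\top f_j$. Initially $f_w$ is the warm start projected onto the ball of radius 2. The vertex also stores a $k\times k$ matrix $P_w$ and a vector $h_w$. It is *ready* if $P_w\succeq I$. Its *correction* is $x_w=P_w^{-1}h_w$ if it is ready, and $x_w=0$ otherwise.

**Algorithm 1** (parameters $L_0$, $L$ and $\nu=e^{-\rho L}$). Repeat the following epoch.

1. Set all $P_w=0$ and $h_w=0$. Write $r_{ij}=M_{ij}-f_i^\top f_j$.
2. *Phase 1, of duration $L_0$.* On observing $(i,j)$, add $f_jf_j^\top$ to $P_i$ and $r_{ij}f_j$ to $h_i$. At the end of the phase, set $(P_i,h_i)=(I,x_i)$ for ready rows and $(0,0)$ for the others.
3. *Phase 2, of duration $L$.* On observing $(i,j)$, do the following simultaneously for $(w,w')=(i,j)$ and $(j,i)$. If $w'$ is ready, put $b=f_w^\top P_{w'}^{-1}f_w+\nu$ and set
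$$P_w\leftarrow P_w+\frac{f_{w'}f_{w'}^\top}{b},\qquad h_w\leftarrow h_w+\frac{r_{ij}-f_w^\top x_{w'}}{b}\,f_{w'}. \tag{3}$$
4. Replace each $f_w$ by the projection of $f_w+x_w$ onto the ball of radius 2.

A vertex can postpone the operations at phase boundaries until it is next accessed. The algorithm is therefore local, with $O(k^3)$ time per observation and $O(k^2)$ numbers per vertex.

**Theorem 3.1.** *For every $k$, $\alpha$ and $\zeta,\gamma\in(0,1)$ there are $L_0,L,C,d_0,m_*>0$ with the following property. Let $d\ge d_0$ and $\delta\in(0,1)$. Let $M=UV^\top$ be a $(\zeta/20,\gamma)$-spread factorization with $\|u_i\|,\|v_j\|\le1$. Suppose the warm start satisfies*

$$m_0:=\tfrac1d\big(\|\hat U-U\|_F^2+\|\hat V-V\|_F^2\big)\le\delta m_*.$$

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{MSE}(\tau)\le\frac{Cm_0}{\delta}\,e^{-(1-\zeta)\rho\tau}\qquad\text{for all }\tau\ge0.$$

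**Remarks:**

- For square matrices, root mean squared error $\epsilon$ takes $dk\log_2(1/\epsilon)/(1-\zeta)+O(d)$ observations. Coherence and conditioning affect the constants through $\gamma$, but not the exponent.
- The warm start may be adversarial, and needs only constant accuracy on average over rows. Spectral methods reach constant mean squared error from $O(d)$ entries [8].
- A vertex of type $a$ is still unobserved with probability $e^{-\tau/\alpha_a}$. Hence no algorithm can avoid the terms $1/\alpha_a$ in $\rho$.

### 3.2 Lower Bound

**Theorem 3.2.** *Fix $\alpha$. There are numbers $\lambda_k\in[\lambda,(\alpha_1\alpha_2)^{-1/2}]$, with $\lambda_k\to\lambda$, such that for every $k\ge1$ and $\zeta>0$ some rotation invariant density $\varphi$ on the unit ball has the following property.*

*Draw all $u_i,v_j$ independently from $\varphi$. Form the warm start by adding independent $N(0,\omega^2I)$ noise to each, for any fixed $\omega>0$. There is $C=C(k,\alpha,\zeta,\omega)$ such that every local algorithm satisfies, for all $i,j,\tau$ and $\epsilon>0$,*

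$$\Pr\big(|\hat M_{ij}(\tau)-M_{ij}|<\epsilon\big)\le C\epsilon\,e^{(1+\zeta)\lambda_k\tau/(2k)}+\frac{Ce^{2\tau/\alpha_*}}{d}. \tag{4}$$

**Remarks:**

- Let $\tau\le(\alpha_*/4)\ln d$ with $d$ large. Markov's inequality, applied to the fraction of well predicted entries, gives $\mathrm{MSE}(\tau)\ge C^{-1}\delta^2e^{-(1+\zeta)\lambda_k\tau/k}$ with probability at least $1-\delta$.
- For small $\omega$, these instances satisfy the hypotheses of Theorem 3.1 with probability tending to one. So the optimal exponent is $(1+o(1))\lambda/k$ as $k\to\infty$. The lower bound also covers algorithms that use no warm start.
- The range $\tau=O(\log d)$ cannot be extended in this model. With unbounded states, rumor spreading delivers the early observations to every vertex within time $O(\log d)$.

For comparison, linearize (1) on the ideal tree of Section 4, with uniformly random unit factors, independent centered initial errors and step sizes $\eta_a(\tau)$. The mean squared errors $m_1,m_2$ of the two factors then obey

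$$k\alpha_a\dot m_a=-2\eta_am_a+\eta_a^2(m_1+m_2)\ge-m_a^2/(m_1+m_2).$$

Hence $\alpha_1\ln m_1+\alpha_2\ln m_2$ decreases at rate at most $1/k$. Linearized SGD thus loses a factor $\lambda$ under every step size schedule. This factor is about $1.39$ for square matrices and is unbounded for tall ones.

The renormalized algorithm of [1] and the preconditioned algorithm of [2] also read global Gram matrices, so they are not strictly local. The next result covers versions that refresh such statistics occasionally and with finite precision.

**Proposition 3.3.** *In Theorem 3.2, let all vertices also read a common string of $B\ge1$ bits, which may be any function of $U$, $V$, the warm start and the stream. Then (4) holds on average over $(i,j)$, with an additional term $C_\tau(B/d)^{1/4}$. Here $C_\tau$ depends only on $\tau$ and $\alpha$.*

## 4 Proof Sketch

**History trees.** The *history tree* of vertex $w$ at time $s$ has a root with label $w$ and time $s$. For each observation that paired $w$ with some $w'$ at a time $s'<s$, it has the history tree of $w'$ at time $s'$ as a subtree. The state of $w$ depends only on the entries along the edges of this tree.

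In the *ideal tree*, a node of type $a$ and time $s$ has children at the points of a fresh Poisson process of rate $1/\alpha_a$ on $[0,s)$. Their labels are independent uniform vertices of the other type. For large $d$, the two trees agree with high probability.

**The constant.** Suppose two ready vertices $(f_1,P_1)$ and $(f_2,P_2)$ meet. Put $A_1=f_2^\top P_1^{-1}f_2$ and $A_2=f_1^\top P_2^{-1}f_1$. By the matrix determinant lemma, (3) increases $\ln\det P_1$ by $g_1=\ln(1+A_1/(A_2+\nu))$, and symmetrically for $g_2$. Therefore

$$e^{-g_1}+e^{-g_2}=1+\frac{\nu}{A_1+A_2+\nu}\approx1. \tag{5}$$

If both types gain log-determinant at a common rate $\lambda$, then $g_a=\lambda\alpha_a$, and (5) becomes (2). The identity holds for arbitrary factors, which is why the exponent is universal.

**Upper bound.** The matrices $P_w^{-1}$ describe the true errors only if the initial errors are centered and independent. Phase 1 arranges this. The systematic error of its least squares step is a linear function of $f_i$. That is merely a change of basis in the factorization, and it leaves $M$ unchanged.

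**Lower bound.** We move the true vector at the root, and then move its descendants so that every entry in the tree stays fixed. The motion at each node is chosen to disturb its most recent partners as little as possible. The total squared motion grows essentially as $e^{\lambda_k\tau/k}$. A root displacement much smaller than $e^{-\lambda_k\tau/(2k)}$ is therefore hidden by the noise in the warm start.

## 5 Conclusion

Locality forces geometric convergence, and at large rank equation (2) gives the best rate. Three questions remain open. The first is the exact constant at small rank, which for square matrices lies between one bit and $\log_2e$ bits. The second is whether the lower bound persists beyond $d\log d$ observations when each vertex has limited memory. The third is whether Theorem 3.1 holds with $d_0$ and $1/m_*$ polynomial in $k$.

## A Proof of the Tree Approximation

**Lemma A.1.** *The history trees at time $\tau$ of up to four distinct vertices can be coupled with independent ideal trees so that, except with probability $32e^{2\tau/\alpha_*}/(\alpha_*d)$, they coincide and no label occurs twice.*

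*Proof.* Explore the nodes one at a time. Suppose no label has repeated when we reach a node with label $w$ and time $s$. Then no observation of $w$ before time $s$ has been found yet. Its children are therefore a fresh Poisson process, with the points in previously examined regions deleted. Any deleted point carries a label that has already occurred. So the trees coincide unless a label repeats in the ideal trees.

Read backward in time, an ideal tree is dominated by a Yule process of rate $1/\alpha_*$. Its size has second moment at most $2e^{2\tau/\alpha_*}$. Given the shapes, two nodes share a label with probability at most $1/(\alpha_*d)$. A union bound over pairs of nodes finishes the proof. ∎

## B Proof of the Upper Bound

Put $\sigma=\zeta/10$ and $\gamma_1=\gamma/4$. In this appendix $C$ depends only on $(k,\alpha,\zeta,\gamma)$, while $C_L$ may also depend on $L$. In B.1 and B.2 we fix one epoch. We assume that its estimates $f_w$ have norm at most 2 and are $(\sigma,\gamma_1)$-spread within each type.

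### B.1 Growth of the Precision Matrices

Fix an integer $n$ with $(1+\gamma_1^2/6)^n>(1+4n)^k$. Start from $S=0$ and add $n$ terms $ff^\top$ in turn. Suppose each has $\|f\|\le2$ and $|y^\top f|\ge\gamma_1$, where $y$ is a bottom unit eigenvector of the current $S$. Then at the end

$$S\succeq5I. \tag{6}$$

Otherwise, every step would multiply $\det(I+S)$ by at least $1+\gamma_1^2/6$, whereas this determinant is at most $(1+4n)^k$.

In Phase 1, each partner of a row meets this condition with conditional probability at least $1-\sigma$. We can therefore fix $L_0\le C$ so that a row ends Phase 1 ready with probability $p_0\ge1/2$. These events are independent across rows and have the same probability.

Now measure time from the start of Phase 2, and run the recursion (3) for $P$ on the ideal tree. Each row node starts from $P=I$ independently with probability $p_0$, and all other nodes start from $0$. Let $P_a(s)$ be the matrix at time $s$ of a root of type $a$. For a uniform root label, put

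$$F_a(s,W)=\Pr(P_a(s)\succeq WI).$$

This probability is nondecreasing in $s$.

**Lemma B.1.** *Let $1\le W\le1/\nu$ and $F_{3-a}(s,W)\ge\pi>\sigma$. Then, for every root label and every $T\ge0$,*

$$\Pr\big(P_a(s+T)\not\succeq WI\big)\le\Pr\big(\mathrm{Poi}((\pi-\sigma)T/\alpha_a)<n\big).$$

*Proof.* Call a partner after time $s$ useful if its matrix is $\succeq WI$ and its estimate meets the condition preceding (6), with $S$ formed from the earlier useful partners. Useful partners arrive with conditional intensity at least $(\pi-\sigma)/\alpha_a$. Each has $b\le4/W+\nu\le5/W$. By (6), after $n$ of them $P_a\succeq WI$. ∎

Applying the lemma twice gives a constant $T_0\le C$ such that, for $1\le W\le1/\nu$,

$$F_1(s,W)\ge2\sigma\quad\Longrightarrow\quad F_a(s+T_0,W)\ge1-\sigma\ \text{ for }a=1,2. \tag{7}$$

In particular, both types are ready with probability at least $1-\sigma$ from time $T_0$ on. These statements hold for any $\nu\le1$.

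Let $p_a=e^{-\lambda\alpha_a}$, so that $p_1+p_2=1$. Define

$$H=-\sum_ap_a\ln p_a=\lambda\sum_ap_a\alpha_a,\qquad c_0=\sigma H\gamma_1^2<1.$$

**Lemma B.2.** *If $1\le W\le c_0/\nu$ and $s\ge\frac{k\ln W}{(1-7\sigma)\lambda}+C$, then $F_1(s,W)\ge2\sigma$.*

*Proof.* By induction over the tree, increasing $\nu$ can only decrease the matrices $P$. So we may assume $\nu=c_0/W$.

Suppose that $s\ge T_0$ and $F_1(s,W)<2\sigma$. At any time in $[T_0,s]$, take independent roots $(f_1,P_1)$ and $(f_2,P_2)$ of the two types. With probability at least $1-5\sigma$, three events occur together:

- both roots are ready;
- $P_1\not\succeq WI$;
- $|y^\top f_2|\ge\gamma_1$, where $y$ is a bottom unit eigenvector of $P_1$.

In that case $A_1\ge\gamma_1^2/W$, so $\nu/A_1\le\sigma H$. Jensen's inequality and (5) give

$$p_1g_1+p_2g_2\ge H-\ln(e^{-g_1}+e^{-g_2})\ge(1-\sigma)H.$$

The quantity $\mathbf 1\{P_a\succeq I\}\ln\det P_a$, taken to be zero when the root is not ready, is nonnegative and nondecreasing in time. Let $\Lambda_a(s)$ be its expectation. A root of type $a$ meets independent partners at rate $1/\alpha_a$, so

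$$\sum_ap_a\alpha_a\Lambda_a(s)\ge(1-6\sigma)H(s-T_0).$$

Each meeting adds at most $4/\nu$ to the trace. The AM–GM and Jensen inequalities therefore give $\Lambda_a(s)\le k\ln(1+4s/(\alpha_*\nu))$. Since $H=\lambda\sum_ap_a\alpha_a$,

$$(1-6\sigma)\lambda(s-T_0)\le k\ln W+k\ln\Big(1+\frac{4s}{\alpha_*c_0}\Big)\le k\ln W+\sigma\lambda s+C.$$

Rearranging proves the lemma. ∎

Define $\psi(P)=\|P^{-1}\|$ if $P\succeq I$, and $\psi(P)=1$ otherwise.

**Lemma B.3.** *For every root label, $\mathbb E\,\psi(P_a(L))\le Ce^{-(1-8\sigma)\rho L}$.*

*Proof.* Let $\rho'=(1-7\sigma)\rho$ and $1\le W\le c_0/\nu$. By Lemma B.2 and (7), both $F_1$ and $F_2$ are at least $1-\sigma$ at time $s_W=(\ln W)/\rho'+C$.

Apply Lemma B.1 with $\pi=1-\sigma$. Since $\Pr(\mathrm{Poi}(t)<n)\le Ce^{-(1-\sigma)t}$ and $1/\alpha_a\ge\rho$, for $L\ge s_W$ we get

$$\Pr(P_a(L)\not\succeq WI)\le Ce^{-\rho'(L-s_W)}\le CWe^{-\rho'L}.$$

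If $L<s_W$ or $W>c_0/\nu=c_0e^{\rho L}$, the final bound holds trivially after enlarging $C$. Hence

$$\mathbb E\,\psi(P_a(L))\le\int_0^1\min\{1,Ce^{-\rho'L}/t\}\,dt\le C(1+L)e^{-\rho'L},$$

which implies the claim. ∎

### B.2 Progress in One Epoch

We return to the actual process on $d$ vertices.

**Proposition B.4.** *Let $(f_w^*)$ be a factorization of $M$ with $\|f_w^*\|\le2$, and put $m=\frac1d\sum_w\|f_w^*-f_w\|^2$. There is a matrix $G$, determined at the start of the epoch, with $\|G\|\le C\sqrt m$ and the following property. If $\|G\|\le1/2$, the factorization*

$$f_i^{**}=(I+G)f_i^*,\qquad f_j^{**}=(I+G)^{-\top}f_j^*$$

*satisfies, at the end of Phase 2,*

$$\mathbb E\,\frac1d\sum_w\|f_w+x_w-f_w^{**}\|^2\le\Big(Ce^{-(1-8\sigma)\rho L}+C_L\big(d^{-1/2}+m\big)\Big)m.$$

*Proof.* With $z_w=f_w^*-f_w$, the residuals are

$$r_{ij}=(f_j^\top z_i+f_i^\top z_j)+z_i^\top z_j.$$

The matrices $P_w$ do not depend on the residuals, and the corrections are linear in them. We may thus treat the two terms separately.

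**The quadratic term.** Use $r_{ij}=z_i^\top z_j$. Its mean square over all positions is at most $m^2/(\alpha_1\alpha_2)$. We always have $\|x_w\|\le\|h_w\|$. So an observation increases $\sum_w\|h_w\|^2$ by at most $C_L(\|h_i\|^2+\|h_j\|^2+r_{ij}^2)$, and the reset after Phase 1 does not increase it. Gronwall's inequality gives $\mathbb E\frac1d\sum_w\|x_w\|^2\le C_Lm^2$.

**The linear term in Phase 1.** Now use $r_{ij}=f_j^\top z_i+f_i^\top z_j$. A ready row ends Phase 1 with

$$x_i=z_i+B_if_i,\qquad B_i=P_i^{-1}\sum_jf_jz_j^\top,$$

where the sum runs over its partners. The matrix with columns $P_i^{-1}f_j$ has squared norm $\|P_i^{-1}\|\le1$. Hence $\|B_i\|^2\le\sum_j\|z_j\|^2$, and $\mathbb E[\|B_i\|^2\mid i\text{ ready}]\le Cm$.

The partner lists of different rows are independent and identically distributed. So $G=\mathbb E[B_i\mid i\text{ ready}]$ does not depend on $i$, and $\|G\|\le C\sqrt m$. Define

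$$\tilde z_i=z_i+Gf_i,\qquad\tilde z_j=z_j-G^\top f_j.$$

Then $r_{ij}=f_j^\top\tilde z_i+f_i^\top\tilde z_j$ and $\frac1d\sum_w\|\tilde z_w\|^2\le Cm$.

Condition on the set of rows that were ready after Phase 1, and on the times and positions in Phase 2. This determines every $P_w$ during Phase 2. For the ready rows, the errors $\xi_i=x_i-\tilde z_i=(B_i-G)f_i$ are conditionally independent and centered, with covariance $\preceq CmI$.

**The linear term in Phase 2.** Let $e_w=h_w-P_w\tilde z_w$. Initially $e_i=\xi_i$ for ready rows and $e_w=0$ elsewhere. Update (3) becomes

$$e_w\leftarrow e_w-b^{-1}f_{w'}f_w^\top P_{w'}^{-1}e_{w'}. \tag{8}$$

Thus $e_w=\sum_iE_{wi}\xi_i$ for conditionally deterministic matrices $E_{wi}$. The error $x_w-\tilde z_w$ equals $P_w^{-1}e_w$ if $w$ is ready, and $-\tilde z_w$ otherwise.

Suppose the Phase 2 history tree of $w$ has no repeated label. We claim that $\sum_iE_{wi}E_{wi}^\top\preceq P_w$. The subtrees involve disjoint sets of $\xi_i$, so their contributions add. By induction, the contribution of one update (8) is at most

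$$b^{-2}\,(f_w^\top P_{w'}^{-1}f_w)\,f_{w'}f_{w'}^\top\preceq b^{-1}f_{w'}f_{w'}^\top,$$

which is the increment of $P_w$. This proves the claim. For such $w$, and also for any $w$ that is not ready, the conditional mean squared error is at most

$$(Cm+\|\tilde z_w\|^2)\,\psi(P_w).$$

By Lemmas A.1 and B.3, every vertex satisfies $\mathbb E\psi(P_w)\le Ce^{-(1-8\sigma)\rho L}+C_L/d$.

For a ready vertex whose tree repeats a label, we use the bound $CmN_w^2$, where $N_w=\sum_i\|E_{wi}\|$. Initially $N_w\le1$, and (8) increases $N_w$ by at most $4N_{w'}/\nu$. Gronwall's inequality gives $\mathbb E\frac1d\sum_wN_w^4\le C_L$. By Cauchy–Schwarz and Lemma A.1, these vertices contribute at most $C_Ld^{-1/2}m$. Altogether, for the linear term,

$$\mathbb E\,\frac1d\sum_w\|x_w-\tilde z_w\|^2\le\big(Ce^{-(1-8\sigma)\rho L}+C_Ld^{-1/2}\big)m.$$

**The change of basis.** We have $f_i^{**}-f_i-\tilde z_i=Gz_i$ and

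$$f_j^{**}-f_j-\tilde z_j=\big((I+G)^{-\top}-I+G^\top\big)f_j^*-G^\top z_j.$$

These vectors have mean square at most $Cm^2$. Combining the three estimates proves the proposition. ∎

### B.3 Proof of Theorem 3.1

As in [1], we keep the iterates in a good region by stopping a supermartingale.

Let $\theta=e^{-(1-\zeta)\rho(L_0+L)}$. Since $8\sigma<\zeta$, we can fix $L$ so that the first coefficient in Proposition B.4 is at most $\theta/2$. Then choose $d_0$ and $m_*$ so that $C_L(d_0^{-1/2}+m_*)\le\theta/2$.

Put $R_0=I$ and $R_{l+1}=(I+G_l)R_l$, where $G_l$ comes from applying the proposition in epoch $l$ to the factorization $(R_lu_i,R_l^{-\top}v_j)$. Let $m_l$ be the mean squared distance of the estimates from this factorization at the start of the epoch. The initial projection can only decrease $m_0$. Stop at the first $l$ with $m_l>m_*\theta^l$.

We check by induction that the proposition applies before this time. If $m_*$ is small, the norms of the matrices $G$ used so far sum to at most $C\sqrt{m_*}/(1-\sqrt\theta)\le1/4$. So the matrices $R$ and their inverses have norm at most 2. The reference vectors then have norm at most 2 and are $(\zeta/20,\gamma/2)$-spread.

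For small $m_*$, Markov's inequality shows that all but a $\zeta/20$ fraction of the estimates of each type lie within $\gamma/4$ of their references. Hence the estimates are $(\sigma,\gamma_1)$-spread. The new references also lie in the ball of radius 2, so the projection in step 4 does not increase the distance to them.

It follows that the stopped sequence $m_l\theta^{-l}$ is a nonnegative supermartingale. With probability at least $1-\delta$ it never exceeds $m_0/\delta\le m_*$, and then it is never stopped. During epoch $l$ we have $\mathrm{MSE}\le8m_l/\alpha_*$, which proves the theorem. ∎

## C Proof of the Lower Bound

The notation introduced in this appendix is independent of Appendix B.

### C.1 A Resolvent Estimate

Fix $\lambda',\beta>0$ and put $r=\lambda'/k$. Let $(t_\ell)$ be a Poisson process of rate $1/\alpha_a$ on $(0,\infty)$, and let $y_\ell$ be independent uniform unit vectors. For a fixed unit vector $y$, define

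$$Q=\beta I+\sum_\ell e^{-rt_\ell}y_\ell y_\ell^\top,\qquad q=y^\top Q^{-1}y,\qquad\theta_a=\mathbb E[1/q].$$

Call $\lambda'$ *admissible at rank $k$* if $\theta_1\theta_2<1$ for some $\beta$.

**Lemma C.1.** *Every $\lambda'>(\alpha_1\alpha_2)^{-1/2}$ is admissible at every rank. Every $\lambda'>\lambda$ is admissible at all sufficiently large ranks.*

*Proof.* By Cauchy–Schwarz, $1/q\le y^\top Qy$. The right side has mean $\beta+1/(\alpha_a\lambda')$, which proves the first statement.

For the second, we use two facts about a Poisson process $\Pi$ of intensity $\mu$ [17]. The Mecke formula, for $F\ge0$, is

$$\mathbb E\sum_{p\in\Pi}F(p,\Pi)=\int\mathbb E\,F(p,\Pi\cup\{p\})\,\mu(dp).$$

The Poincaré inequality is

$$\operatorname{Var}F(\Pi)\le\int\mathbb E\big(F(\Pi\cup\{p\})-F(\Pi)\big)^2\mu(dp).$$

Take expectations in $k=\operatorname{tr}(Q^{-1}Q)$. Rotation invariance, the Mecke formula and the Sherman–Morrison formula give

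$$k=\beta k\,\mathbb Eq+\frac1{\alpha_a}\int_0^\infty\mathbb E\frac{e^{-rt}q}{1+e^{-rt}q}\,dt.$$

Evaluating the integral and dividing by $k$,

$$1=\beta\,\mathbb Eq+\frac{\mathbb E\ln(1+q)}{\alpha_a\lambda'}.$$

Adding a point $(t,y')$ changes $q$ by at most $e^{-rt}(y^\top Q^{-1}y')^2$. Since $\mathbb E(y^\top Q^{-1}y')^4\le3/(\beta^4k^2)$, the Poincaré inequality gives $\operatorname{Var}q\le3/(2\alpha_a\lambda'\beta^4k)$. So, as $k\to\infty$, $q$ converges in probability to the positive root $q_\beta$ of

$$\beta q_\beta+\ln(1+q_\beta)/(\alpha_a\lambda')=1.$$

The variable $y^\top Qy$ has constant mean and variance $O(1/k)$. Hence $1/q$ is uniformly integrable, and $\theta_a\to1/q_\beta$.

As $\beta\to0$, we have $q_\beta\to e^{\alpha_a\lambda'}-1$. Equation (2) is equivalent to

$$(e^{\alpha_1\lambda}-1)(e^{\alpha_2\lambda}-1)=1. \tag{9}$$

For $\lambda'>\lambda$ the corresponding product exceeds 1. Taking $\beta$ small and then $k$ large gives $\theta_1\theta_2<1$. ∎

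Let $\lambda_k$ be the larger of $\lambda$ and the infimum of the admissible values. Equation (9) implies $\lambda^2\alpha_1\alpha_2\le1$. So $\lambda\le\lambda_k\le(\alpha_1\alpha_2)^{-1/2}$, and $\lambda_k\to\lambda$.

Now fix $k$ and $\zeta$. Choose an admissible $\lambda'<(1+\zeta)\lambda_k$ and a corresponding $\beta$. Choose $\iota\in(0,1/2)$ with $(1-\iota)^{-4}\theta_1\theta_2<1$. Let $\varphi$ be a rotation invariant density supported in $\{1-\iota\le\|x\|\le1\}$ whose square root is smooth.

### C.2 A Perturbation That Preserves the Observations

Let $T$ be an ideal tree whose root has type 1 and time $\tau$. Each node $w$ has a time $t_w$, an independent vector $x_w\sim\varphi$, and a warm start $\bar x_w\sim N(x_w,\omega^2I)$. Write $w^-$ for the parent of $w$ and $\mathrm{ch}(w)$ for its children. Give the root an extra parent $o\notin T$, whose vector $x_o$ is a fixed point in the support of $\varphi$.

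For $w\in T$, put

$$Q_w=\beta I+\sum_{\ell\in\mathrm{ch}(w)}e^{-r(t_w-t_\ell)}x_\ell x_\ell^\top,\qquad q_w=x_{w^-}^\top Q_w^{-1}x_{w^-}.$$

Starting from $c_{\rm root}=1$, define recursively

$$\xi_w=c_w\,Q_w^{-1}x_{w^-}/q_w,\qquad c_\ell=-x_\ell^\top\xi_w\quad\text{for }\ell\in\mathrm{ch}(w).$$

Then $x_{w^-}^\top\xi_w=c_w$. The derivative $D=\sum_{w\in T}\xi_w^\top\nabla_{x_w}$ therefore satisfies

$$D(x_w^\top x_\ell)=0\ \text{ on every edge of }T,\qquad D(x_o^\top x_{\rm root})=1. \tag{10}$$

**Lemma C.2.** $\mathbb E\sum_{w\in T}c_w^2\le Ce^{r\tau}$.

*Proof.* For every node,

$$\sum_{\ell\in\mathrm{ch}(w)}e^{rt_\ell}c_\ell^2\le e^{rt_w}\,\xi_w^\top Q_w\xi_w=e^{rt_w}c_w^2/q_w.$$

Condition on the nodes, times and vectors down to the depth of $w$. This determines $c_w$, while the children of $w$ are fresh. Normalizing their vectors and extending their Poisson process to all positive ages increases $Q_w$ to a copy of $Q$. So, if $w$ has type $a$, the conditional mean of $1/q_w$ is at most $(1-\iota)^{-2}\theta_a$.

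Let $Z_n$ be the sum of $e^{rt_w}c_w^2$ over nodes at depth $n$. Then $Z_0=e^{r\tau}$ and $\mathbb EZ_{n+1}\le(1-\iota)^{-2}\theta_a\,\mathbb EZ_n$, where $a$ is the type at depth $n$. Types alternate and $(1-\iota)^{-4}\theta_1\theta_2<1$, so $\sum_n\mathbb EZ_n\le Ce^{r\tau}$. Finally, $e^{rt_w}\ge1$. ∎

The score of $(x_w,\bar x_w)$ with respect to $x_w$ is

$$s_w=\nabla\ln\varphi(x_w)+(\bar x_w-x_w)/\omega^2.$$

It has a finite second moment because $\sqrt\varphi$ is smooth. For $w\in T\cup\{o\}$, define

$$S_w=\sum_{\ell\in\mathrm{ch}(w)}\big(\operatorname{div}_{x_\ell}\xi_\ell+\xi_\ell^\top s_\ell\big),\qquad S=\sum_wS_w.$$

The vector field $(\xi_w)$ is smooth near the support of the density. Fix the shape and times of $T$. For every smooth $\Phi(x,\bar x)$ that is bounded with bounded gradient on this support, integration by parts gives

$$\mathbb E[D\Phi]=-\mathbb E[\Phi S]. \tag{11}$$

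**Lemma C.3.** $\mathbb ES^2\le C(1+\tau)^8e^{r\tau}$.

*Proof.* Fix the shape and times, and call the variables $(x_\ell,\bar x_\ell)_{\ell\in\mathrm{ch}(w)}$ the family of $w$. Integration by parts over this family shows that $S_w$ has mean zero given all other variables.

The term $S_w$ depends only on the families of $w$, of its ancestors and of its children. Let $w'\ne w$ have depth at least that of $w$, with the same parity. Then $S_w$ does not depend on the family of $w'$, so $\mathbb E[S_wS_{w'}]=0$. Splitting $S$ by parity and averaging over the tree gives

$$\mathbb ES^2\le2\,\mathbb E\sum_wS_w^2.$$

For a child $\ell$ of $w\in T$,

$$\xi_\ell=-c_w\cdot\frac{x_\ell^\top Q_w^{-1}x_{w^-}}{q_w}\cdot\frac{Q_\ell^{-1}x_w}{q_\ell},$$

and only the middle factor depends on $x_\ell$. Let $n_w=|\mathrm{ch}(w)|$. We have $\|Q_w^{-1}\|\le1/\beta$ and $1/q_w\le4(\beta+n_w)$. The derivative of $Q_w$ in $x_\ell$ has norm at most 2. Hence

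$$|S_w|\le C|c_w|(1+n_w)^2\sum_{\ell\in\mathrm{ch}(w)}(1+n_\ell)(1+\|s_\ell\|).$$

Each offspring count is conditionally Poisson with mean at most $\tau/\alpha_*$, and the scores are independent of the shape. So, given everything down to the depth of $w$, the mean of $S_w^2$ is at most $C(1+\tau)^8c_w^2$.

Also $S_o=\xi_{\rm root}^\top s_{\rm root}$ has second moment at most $C(1+\tau)^2$. Lemma C.2 completes the proof. ∎

### C.3 Proof of Theorem 3.2

Fix the times and positions of all observations. Suppose that no label occurs twice in the history trees of row $i$ and column $j$ at time $\tau$. Let $T$ be the tree of row $i$, carrying the true vectors, and put $x_o=v_j$.

Condition on the shared randomness and on all true vectors and warm starts outside $T$. By locality, $\hat M_{ij}=F(Y,\bar x)$ for a measurable function $F$, where $Y$ lists the entries $x_w^\top x_\ell$ along the edges of $T$.

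First let $F$ be smooth and compactly supported. The function $\chi(t)=3\epsilon\tanh(t/\epsilon)$ is increasing, is bounded by $3\epsilon$, and has $\chi'\ge1$ on $[-\epsilon,\epsilon]$. Put $\Phi=\chi(M_{ij}-F(Y,\bar x))$. By (10), $D\Phi=\chi'(M_{ij}-F)$. So (11) gives, conditionally,

$$\Pr(|M_{ij}-F|<\epsilon)\le\mathbb E[D\Phi]\le3\epsilon\,\mathbb E|S|.$$

Any measurable $F$ is an almost sure limit of such functions. Fatou's lemma extends the bound to it.

Now average over the conditioning, using Lemmas A.1 and C.3:

$$\Pr(|\hat M_{ij}-M_{ij}|<\epsilon)\le C\epsilon(1+\tau)^4e^{\lambda'\tau/(2k)}+Ce^{2\tau/\alpha_*}/d.$$

Since $\lambda'<(1+\zeta)\lambda_k$, this implies (4). ∎

### C.4 Proof of Proposition 3.3

We may assume $B\le d$. Let $Z$ be the common string. Draw $N=\lceil\sqrt{Bd}\rceil$ independent uniform test positions. Call a test position *isolated* if its two history trees share no label with those of any other test position. By Lemma A.1, a given position fails to be isolated with probability at most $C_\tau N/d$.

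Condition on the test positions, the warm start, the shared randomness, and the times and positions of the observations. The true vectors remain independent. Let $X_n$ list the true vectors in the two trees of test position $n$. The $X_n$ of isolated positions are independent, so their conditional mutual informations with $Z$ sum to at most $B$.

Under this conditioning, the prediction error at position $n$ is a function of $(X_n,Z)$. Replace $Z$ by a conditionally independent copy. By the Pinsker and Jensen inequalities, this changes the average probability of an error below $\epsilon$ by at most

$$\sqrt{B/N}+C_\tau N/d\le C_\tau'(B/d)^{1/4}.$$

The copy can be generated from the warm start, the times and positions of the observations, and shared randomness. The modified algorithm is therefore local, and Theorem 3.2 applies to it. ∎
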